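\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\etal}{\textit{et al.}}

\begin{document}

\title{A Short Proof of the Optimal Bound for\\
Finding Champions in Tournament Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
A champion of a tournament on $n$ players is a player with the fewest
losses. Beretta, Nardini, Trani, and Venturini showed that, when a
champion loses $\ell\ge1$ matches, finding one takes $\Theta(\ell n)$
match lookups. The upper bound is attained deterministically without
knowing $\ell$, and the lower bound applies to randomized algorithms
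that succeed on every input with a fixed positive probability. We give a
simpler proof of both bounds. The lower bound comes from summing one
inequality in two ways, on a single explicit random tournament. It shows
that success probability $p$ on every input forces a worst-case expected
cost of at least $(p^2\ell n-2)/10$ lookups, for all
$1\le\ell\le(n-1)/2$. The upper bound comes from playing small
round-robins and needs no record of past matches.
\end{abstract}

\begin{IEEEkeywords}
Tournament Graph, Copeland Winner, Query Complexity, Randomized Lower
Bound.
\end{IEEEkeywords}
}

\maketitle

\section{Introduction}

A \emph{tournament graph} $T$ on the players $V=\{1,\dots,n\}$ specifies,
for each pair of players, who wins their match. An algorithm learns the
result of one match by performing an \emph{arc lookup}. A
\emph{champion}, or \emph{Copeland winner}, is a player whose number of
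losses is minimum. We call this minimum $\ell$, and write $\T(n,\ell)$
for the set of tournaments on $V$ whose champions lose exactly $\ell$
matches. The average player loses $(n-1)/2$ matches, so
$\ell\le(n-1)/2$.

If some player is known to be undefeated, a knock-out competition finds
it with $n-1$ lookups. At the other extreme, $\Omega(n^2)$ lookups may be
necessary~\cite{BRS,GMR}. The main result of Beretta
\etal~\cite{BNTV} is that the complexity in between is $\Theta(\ell n)$,
with or without randomization. This article gives a short,
self-contained proof of their result.

\subsubsection*{Our Contributions}
\begin{itemize}
\item We prove the randomized lower bound directly and in explicit form.
If an algorithm finds a champion of every $n$-player tournament with
probability at least $p$, then for each $1\le\ell\le(n-1)/2$ it performs
at least $(p^2\ell n-2)/10$ lookups, in expectation, on some member of
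$\T(n,\ell)$ (Theorem~\ref{thm:rand}). When $n\ge2\ell+3$, the
$\Omega(\ell n)$ bound holds even if the algorithm is promised the value
of $\ell$ (Corollary~\ref{cor:promise}).

\item We prove the upper bound with an algorithm that keeps no record of
which matches have been played. Without knowing $\ell$, it finds all
champions in $O((\ell+1)n)$ lookups and time, using $O(\ell+1)$ words of
space (Theorem~\ref{thm:alg}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work and the origin of the
ideas we use. Sections~\ref{sec:lower} and~\ref{sec:alg} contain the
lower and upper bounds. Section~\ref{sec:gen} adapts the algorithm to
three variants of the problem, and Section~\ref{sec:end} concludes.

\section{Related Work}
\label{sec:related}

Balasubramanian \etal~\cite{BRS} showed that finding a vertex of
prescribed out-degree $k$, for $1\le k\le(n-1)/2$, takes $\Theta(kn)$
lookups, and that finding a champion takes $\Omega(n^2)$. Gutin
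\etal~\cite{GMR} proved a deterministic lower bound of
$\binom n2-O(n)$ by counting the losses that a correct algorithm must
have seen. Dey~\cite{Dey} obtained a quadratic bound for finding all
champions by reversing one arc of a regular tournament, and Maiti and
Dey~\cite{MD} also treat randomized algorithms. For the quantum model,
see Arora and Kumar~\cite{AK}.

The closest work is that of Beretta \etal~\cite{BNTV}, which contains
the only earlier proof of the randomized $\Omega(\ell n)$ bound that we
know. We keep their underlying picture of a hard input, namely
$\Theta(\ell)$ almost tied players whose losses are hard to locate. We
also keep three features of their algorithm: doubling a guess for $\ell$,
eliminating players by an averaging argument, and checking the survivors
exhaustively.

Our other ingredients also have precedents.
Inequality~\eqref{eq:key} below is the usual block sensitivity
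argument~\cite{Nisan}. Hiding one marked item in each of many boxes, and
then emptying one box, gives standard hard inputs for the Tribes
function; see Jain and Klauck~\cite{JK}. Lemma~\ref{lem:box} is a form of
the folklore bound for unordered search, and we prove it by comparing
pairs of inputs, in the spirit of Aaronson's relational
adversary~\cite{Aaronson}. Dey~\cite{Dey} used elimination by
round-robins in small groups to find a small top cycle.

\subsubsection*{Advancements over Previous Work}
The main simplification is in the randomized lower bound. The proof
in~\cite{BNTV} introduces an auxiliary matrix problem, pads its
instances, and embeds them in tournaments. It then applies Yao's lemma to
a randomly permuted matrix, colors a tuned number of cells, and argues
that a conditional distribution is symmetric. Finally, it lets both
dimensions of the matrix grow. Our proof needs none of these steps. It
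uses linearity of expectation and the fact that two runs agree until they
look up a match on which their inputs differ.

The new proof also covers more parameters. The hard tournaments
of~\cite{BNTV} have $\ell<3n/8$, and the limit taken there requires
$\ell\to\infty$. Ours handles every feasible $\ell\ge1$, including
constant $\ell$ with an arbitrarily small constant success probability.

The algorithm of~\cite{BNTV} repeatedly selects an unplayed match between
two surviving players. One must show that such a match exists and that it
can be found quickly in linear space. Neither question arises for our
algorithm, at the price of a larger constant factor.

\section{Lower Bounds}
\label{sec:lower}

Both bounds rest on one operation. If we reverse some matches lost by a
player $v$, then $v$ has fewer losses and nobody else does. An algorithm
that looks up none of those matches cannot notice the change.

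\subsection{Deterministic Lower Bound}

For completeness we recall the argument of~\cite{GMR,BNTV}. The
randomized bound does not depend on it.

\begin{theorem}
\label{thm:det}
A deterministic algorithm that finds a champion of every $n$-player
tournament performs at least $\ell(n-1)$ lookups on each
$T\in\T(n,\ell)$.
\end{theorem}

\begin{proof}
Let $u$ be the output. If the algorithm has seen fewer than $\ell$ losses
of some $v\ne u$, reverse all the unseen losses of $v$. The output is
still $u$, but now $v$ has fewer losses than $u$, a contradiction. Thus
it has seen at least $\ell$ losses of each of $n-1$ players.
\end{proof}

\subsection{Randomized Lower Bound}

The next theorem asks for correctness only on $\T(n,\ell-1)$, so it
applies in particular to algorithms that succeed with probability at
least $p$ on all tournaments.

\begin{theorem}
\label{thm:rand}
Let $1\le\ell\le(n-1)/2$ and $0<p\le1$. Suppose that a randomized
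algorithm outputs a champion with probability at least $p$ on each
tournament in $\T(n,\ell-1)$, and performs at most $q$ lookups in
expectation on each tournament in $\T(n,\ell)$. Then
\[
  q\ \ge\ \frac{p^2\ell n-2}{10}.
\]
\end{theorem}

We first build the hard input. Let $h=\lfloor(n-1)/2\rfloor\ge\ell$.
Start from the tournament in which each player $v$ loses to
$v+1,\dots,v+h$ modulo $n$. The remaining matches, which exist only for
even $n$, are won by the player with the smaller number.

Call the players $1,\dots,\ell$ \emph{contenders}. Each contender $v$
loses exactly $h$ matches. Split them into $\ell$ \emph{boxes} according
to the opponent:
\[
  \{v+1\},\ \dots,\ \{v+\ell-1\},\quad \{v+\ell,\dots,v+h\}.
\]
A match has only one loser, so all the boxes are disjoint. In each box,
\emph{choose} one match uniformly and independently, and reverse the
others. Let $T$ be the resulting random tournament.

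Reversals occur only in the last box of each contender. The opponents
there are not contenders, since $\ell<v+\ell\le v+h<n$. Hence in $T$ each
contender loses exactly its $\ell$ chosen matches, and every other player
loses at least $h\ge\ell$ matches. In particular, $T\in\T(n,\ell)$.

Run the algorithm on $T$. Probabilities now refer to both $T$ and the
coins of the algorithm. Let $a_v$ be the probability that it outputs $v$,
and let $q_S$ be the expected number of matches of the box $S$ that it
looks up. Thus $\sum_v a_v\le1$ and $\sum_S q_S\le q$. We need one lemma,
whose proof follows that of the theorem.

\begin{lemma}
\label{lem:box}
The algorithm looks up the chosen match of a box $S$ with probability at
most $2q_S/|S|$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Take any player $v$ and a set $F$, determined by $T$, that consists of
all but $\ell-1$ of the matches lost by $v$. Reversing $F$ makes $v$ the
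unique champion, with $\ell-1$ losses, so the algorithm then outputs $v$
with probability at least $p$. With the same coins, the run on $T$ is
identical unless it looks up a match of $F$. Therefore
\begin{equation}
\label{eq:key}
  p\ \le\ a_v+\Prob[\text{the run on $T$ looks up a match of $F$}].
\end{equation}

First sum~\eqref{eq:key} over all $n$ players, with one set $F$ for each.
These sets are disjoint, so
\begin{equation}
\label{eq:players}
  pn\ \le\ 1+q.
\end{equation}

Next, for a box $S$ of a contender $v$, let $F$ contain just the chosen
match of $S$. By~\eqref{eq:key} and Lemma~\ref{lem:box},
$p|S|\le a_v|S|+2q_S$. Sum this over all boxes. The boxes of each of the
$\ell$ contenders have total size $h$, so
\begin{equation}
\label{eq:boxes}
  p\ell h\ \le\ h+2q.
\end{equation}

Since $2h\le n\le 2h+2\le4h$, inequalities~\eqref{eq:boxes}
and~\eqref{eq:players} give
\[
  p^2\ell n\le4p\,(p\ell h)\le4ph+8q\le2pn+8q\le2+10q.
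  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:box}]
Fix the coins and the choices in all other boxes. For $x\in S$, let
$Q_x$ be the set of matches of $S$ looked up when $x$ is the chosen one.
For all $x,y\in S$,
\[
  x\in Q_x\quad\Longrightarrow\quad y\in Q_x\ \text{ or }\ x\in Q_y.
\]
Indeed, the two inputs agree outside $\{x,y\}$, so the two runs make the
same requests up to and including the first request for $x$ or $y$. Such
a request occurs because $x\in Q_x$. If it is for $y$, then $y\in Q_x$,
and if it is for $x$, then $x\in Q_y$.

Now draw $x$ and $y$ uniformly and independently from $S$. The two events
on the right are equally likely, so
\[
  \Prob[x\in Q_x]\le2\,\Prob[y\in Q_x]=\frac{2\,\mathbb{E}|Q_x|}{|S|}.
\]
Averaging over what we fixed proves the lemma.
\end{proof}

This completes the lower bound. It extends at once to algorithms that are
designed for a single value of $\ell$.

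\begin{corollary}
\label{cor:promise}
Let $\ell\ge0$ and $n\ge2\ell+3$. If, on each tournament in
$\T(n,\ell)$, a randomized algorithm performs at most $q$ lookups and
outputs a champion with probability at least $p>0$, then
$q\ge(p^2(\ell+1)n-2)/10$.
\end{corollary}

\begin{proof}
On any input, stop the algorithm if it tries to exceed $q$ lookups. Then
apply Theorem~\ref{thm:rand} with $\ell+1$ in place of $\ell$.
\end{proof}

The condition on $n$ cannot be dropped from the corollary. If
$n\le2\ell+2$, the average player loses at most $\ell+1/2$ matches. At
least half of the players are then champions, and a blind guess succeeds
with probability at least $1/2$.

\section{Optimal Deterministic Algorithm}
\label{sec:alg}

We measure time and space on a RAM with $O(\log n)$-bit words, where a
lookup takes constant time.

\subsection{Algorithm Description}

Algorithm~\ref{alg:main} tries the thresholds $\alpha=1,2,4,\dots$ in
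turn. For each one, it shrinks a set $A$ of alive players by playing
round-robins in groups of $4\alpha$. The results in a group are forgotten
as soon as its weak players have been removed.

\begin{algorithm}[htb]
\caption{Finding all champions}
\label{alg:main}
\begin{algorithmic}[1]
\For{$\alpha=1,2,4,\dots$}
  \State $A\gets V$
  \While{$|A|\ge4\alpha$}
    \State take a group of any $4\alpha$ players of $A$
    \State look up all matches within the group
    \State remove from $A$ whoever lost at least $\alpha$ of them
  \EndWhile
  \State count the losses in $T$ of each player of $A$
         \label{line:count}
  \If{some count is less than $\alpha$} \label{line:test}
    \State \Return all players of $A$ with minimum count
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:alg}
On every $T\in\T(n,\ell)$, Algorithm~\ref{alg:main} returns all champions
in $O((\ell+1)n)$ lookups and time. It can be run in $O(\ell+1)$ words of
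space.
\end{theorem}

By Theorem~\ref{thm:det}, its cost is thus $\Theta(\ell n)$ whenever
$\ell\ge1$.

\subsection{Correctness}

A player with fewer than $\alpha$ losses in $T$ is never removed. While
$\alpha\le\ell$ there is no such player, so the test in
line~\ref{line:test} fails. At the first $\alpha>\ell$, all champions are
still in $A$ at line~\ref{line:count}, and the algorithm returns exactly
them.

\subsection{Complexity}

\begin{lemma}
\label{lem:few}
In any tournament, at most $2\alpha$ players lose fewer than $\alpha$
matches.
\end{lemma}

\begin{proof}
If there are $s\ge1$ such players, the matches among them produce
$s(s-1)/2<s\alpha$ losses. Hence $s<2\alpha+1$.
\end{proof}

Applied within a group, the lemma shows that at least $2\alpha$ of its
players are removed. For each threshold there are therefore at most
$n/(2\alpha)$ groups. Each costs $\binom{4\alpha}{2}<8\alpha^2$ lookups,
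so together they cost at most $4\alpha n$. Line~\ref{line:count} costs at
most $4\alpha n$ more. The last threshold is at most $\max(1,2\ell)$, so
the thresholds sum to at most $4\ell+1$. The total is at most
$8(4\ell+1)n$ lookups.

\subsection{Implementation Details}

Keep $A$ in a stack. To play a group, pop $4\alpha$ players, count their
losses with a double loop, and push back the survivors. Each threshold
then takes $O(\alpha n)$ time. Between groups, the stack consists of at
most $2\alpha$ survivors on top of an interval of untouched players.
Storing that interval by its endpoints gives $O(\alpha)=O(\ell+1)$ space.
This proves Theorem~\ref{thm:alg}.

\section{Generalizations of the Problem}
\label{sec:gen}

The same analysis covers the three variants studied in~\cite{BNTV}.

\subsection{Top-$k$ Retrieval Version}

Let $\ell_k$ be the $k$-th smallest number of losses, where
$1\le k\le n$. Stop when at least $k$ counts are below $\alpha$, and
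return $k$ players with the smallest counts. Every player with fewer than
$\alpha$ losses survives, so the algorithm stops at the first
$\alpha>\ell_k$ with a correct answer. The cost is $O((\ell_k+1)n)$.

\subsection{Probabilistic Version}

Here a lookup reveals the probabilities with which the two players lose,
and a champion minimizes the expected number of losses. Call this minimum
$\ell$. Our analysis used only that each match charges its two players
nonnegative amounts that sum to one. Theorem~\ref{thm:alg} therefore
holds unchanged, provided that these numbers can be stored, added, and
compared at unit cost.

\subsection{Parallel (Batched) Version}

Suppose that $B\ge1$ lookups can be performed in one batch. When
$a\ge4\alpha$ players are alive, play
$\lfloor a/(4\alpha)\rfloor\ge a/(8\alpha)$ disjoint groups in one stage.
The stage removes at least $a/4$ players and has $M\ge3a/4$ matches,
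which fit in $\lceil M/B\rceil$ batches.

For a fixed $\alpha$, the stages with $M\ge B$ use $O(\alpha n/B)$
batches in total. A stage with $M<B$ uses one batch and has $a<4B/3$.
Since $a$ decreases geometrically, there are $O(\log(2B))$ such stages.
Line~\ref{line:count} uses at most $4\alpha n/B+1$ batches. Summing over
the thresholds gives
\[
  O\!\left(\frac{(\ell+1)n}{B}+\log(\ell+2)\,\log(2B)\right)
\]
batches. For $\ell\ge1$, this implies the bound
$O(\ell n/B+\ell\log B)$ of~\cite{BNTV}.

\section{Conclusion}
\label{sec:end}

The $\Theta(\ell n)$ bound for finding a champion follows from two short
counting arguments. For the lower bound, an algorithm must either name a
player or look at the losses that keep that player from being the unique
champion. We summed this requirement once over players and once over
boxes. For the upper bound, a round-robin among $4\alpha$ players gives
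at least half of them $\alpha$ losses or more. We have not optimized the
constants, and we do not settle the question, raised in~\cite{BNTV}, of
the exact leading constant.

\end{document}
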